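\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\widetilde m}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Swarm-Based Global Optimization by Descent Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the swarm-based random descent of Tadmor and Zenginoglu, every agent moves downhill at every step, and the known guarantees concern critical points. We prove that in high dimension such a swarm can do the work of simulated annealing. We let light agents choose from the whole half-space of descent directions, according to the cosine law, and backtrack in fine decrements. From a high-temperature start, the swarm then reaches the loss attained by annealing at polynomial cost. This holds for every smooth, quadratically confined loss whose Gibbs measures have bounded specific heat and satisfy a weak Poincar\'e inequality. In particular, the swarm finds the global minimizer of the rotated Rastrigin function, and of a class of non-separable functions, to accuracy $\delta$ with $d^{O(1)}\log(1/\delta)$ evaluations and no uphill move. With a small trial step, the original cone of directions needs exponentially many agents. The proof views a light agent as a stochastic billiard in a shrinking non-convex domain, and transfers isoperimetry from Gibbs measures to level sets.
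\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction. The importance of descending slowly}

\noindent
In this work we ask whether agents that only move downhill can find the global minimizer of a non-convex loss $F:\R^d\to\R$ at a cost polynomial in $d$. The question comes from the swarm-based gradient descent (SBGD) of Lu, Tadmor and Zenginoglu \cite{LTZ}, and the swarm-based random descent (SBRD) of Tadmor and Zenginoglu \cite{TZ}. In both methods, $N$ agents with positions $x_i^n$ and masses $m_i^n$ take steps $x_i^{n+1}=x_i^n-hp_i^n$ subject to the \emph{descent property}
\begin{equation}\label{eq:descent}
F(x_i^n-hp_i^n)\le F(x_i^n)-\tfrac12\lambda\tm_i^{n+1}h|\nabla F(x_i^n)|^2,
\qquad \tm_i^{n+1}=\frac{m_i^{n+1}}{\max_j m_j^{n+1}},
\end{equation}
where $0<\lambda<1$. The experiments in \cite{TZ} show that random directions can greatly improve the chance of finding the global minimizer in high dimension. The analysis there yields subsequences converging to critical points.

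There is a natural reason to expect no more. As the level decreases, the sublevel sets of $F$ may break into exponentially many components, and an agent caught in the wrong one cannot climb out. The usual remedy is to give up \eqref{eq:descent} and admit uphill moves, as in simulated annealing \cite{KGV} and its swarm-based version \cite{DGLT}.

We keep \eqref{eq:descent}. Our main results, Theorems \ref{thm:anneal} and \ref{thm:global}, can be summarized as follows.
\begin{quote}
\emph{Suppose that $F$ is smooth and quadratically confined, that its specific heat is bounded, and that it satisfies the functional inequality which keeps annealing in equilibrium. Then descent alone reaches the same loss as annealing, at polynomial cost. If these conditions hold at all temperatures, the swarm converges to the global minimizer at a linear rate.}
\end{quote}
No separability is assumed, and the number of local minima is unrestricted. The method has three ingredients.

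\smallskip\noindent
{\bf Mass transfer}. We use the protocol of \cite{LTZ,TZ}. Let $i_n$ index a lowest agent, let $X^n_-=x^n_{i_n}$, and fix $q\ge1$. Then
\begin{equation}\label{eq:mass}
m_i^{n+1}=(1-\eta_i^n)m_i^n\ \ (i\ne i_n),\qquad
m_{i_n}^{n+1}=m_{i_n}^n+\sum_{i\ne i_n}\eta_i^nm_i^n,
\end{equation}
where $\eta_i^n=\big((F(x_i^n)-F^n_{\min})/(F^n_{\max}-F^n_{\min})\big)^q$. In a large swarm, this makes most agents very light after a single iteration.

\smallskip\noindent
{\bf Choosing the direction --- the cosine law}. Write $p=|\nabla F|\omega$ with $|\omega|=1$, and let $r$ be the cosine of the angle between $\omega$ and $\nabla F$. In \cite{TZ}, $r$ is uniform on $[\frac12(1+\tm),1]$, so that the angle is at most $60^\circ$. We open this cone:
\begin{equation}\label{eq:cap}
\omega\ \text{ has density proportional to } r \text{ on the spherical cap }\{r\ge\tm\}.
\end{equation}
The heaviest agent still follows the gradient. A massless agent may use any descent direction, and typically has $r\sim d^{-1/2}$.

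\smallskip\noindent
{\bf Choosing the step size --- fine backtracking}. The step is found by Armijo backtracking \cite{Ar}, with a shrinkage factor $\gamma=e^{-\eps}$ close to one. For a light agent, \eqref{eq:descent} demands almost no decrease. The first acceptable trial point therefore lies just inside the far end of a chord of the current sublevel set.

\smallskip
We call the resulting method \emph{wide-angle SBRD}.

\subsection{Why descent is enough}
A light agent crosses its sublevel set, reflects by the cosine law, and loses a fraction of order $\eps/d$ of its height. It is thus a stochastic billiard in a slowly shrinking domain. In high dimension, one coordinate can cross a barrier while the others pay for the climb. Components do split off from the sublevel set, but under our hypotheses they carry little volume when they do so. We make this precise in two steps. Proposition \ref{prop:iso} shows that level sets inherit isoperimetry from Gibbs measures. Proposition \ref{prop:massless} shows that the agent does not accumulate in the small exceptional sets, although its domain loses an exponential factor in volume.

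Stochastic billiards are a classical tool for sampling the boundary of a fixed convex body \cite{Bo,DV}. Passing through nested sublevel sets is the principle of pure adaptive search \cite{ZS} and nested sampling \cite{Sk}, whose analyses presuppose samples from those sets. Non-convex bodies can be sampled when their isoperimetry and volume growth are assumed \cite{VW}. For \emph{convex} $F$, Kolesnikov and Milman \cite{KM} transferred the Poincar\'e inequality from $e^{-F}$ to a sublevel set; see also \cite{BM}. In our setting the sublevel sets may be disconnected, so that only a weak inequality can hold. That slow descent can imitate annealing was observed numerically for the `reluctant' dynamics of spin glasses \cite{BCDG,EBKZ}. Our theorem proves a statement of this kind for continuous landscapes.

Global convergence is known for swarms that are allowed to climb, through mean-field limits and the Laplace principle \cite{DGLT,FKR,FHKM}, without polynomial bounds in $d$ in general. Better dependence on the dimension has been obtained by exploiting separability along the coordinate axes \cite{BRV}, and for noisy gradient descent with a decaying learning rate \cite{Oz}. Our point of comparison is the analysis of annealing under weak Poincar\'e inequalities in \cite{HMRW}. We know of no earlier comparable guarantee for a method whose every step decreases the loss.

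\begin{remark}
The exponents in our polynomial bounds are large, and we do not optimize them. The theorems concern the law \eqref{eq:cap} with $\gamma$ near one, and make no claim about the parameters used in the tables of \cite{TZ}. Proposition \ref{prop:narrow} shows that they would be false for the original cone.
\end{remark}

\section{Wide-angle SBRD. Implementation of the algorithm}

\subsection{A protocol for the direction}
Let $g=\nabla F(x)$ and $\hat g=g/|g|$. An agent with $g=0$ does not move. To sample \eqref{eq:cap}, draw $\zeta$ uniformly from the ball of radius $\sqrt{1-\tm^2}$ in $g^\perp$, and set
\[
\omega=r\hat g+\zeta,\qquad r=\sqrt{1-|\zeta|^2}.
\]
The case $\tm=0$ is the \emph{cosine law}. Its density with respect to the uniform probability $\sigma$ on $\mathbb S^{d-1}$ is $r_+/b_d$, where $b_d=\int r_+\,d\sigma\ge c/\sqrt d$. Under this law,
\begin{equation}\label{eq:cosine}
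\mathbb P(r\ge t)=(1-t^2)^{(d-1)/2},\qquad \mathbb E\,r^{-1}\le C\sqrt d,\qquad \mathbb E\,r^2=\frac2{d+1}.
\end{equation}
For $0<\tm<1$, the law \eqref{eq:cap} is the cosine law conditioned on $r\ge\tm$.

\subsection{A protocol for the step size}
Draw $U$ uniformly from $[0,1]$, and accept the first of the trial steps
\begin{equation}\label{eq:trials}
h=h_0e^{-\eps(U+k)},\qquad k=0,1,2,\dots,
\end{equation}
that satisfies \eqref{eq:descent}. Here $h_0>0$ is any fixed number, for instance $h_0=1$. Since $r\ge\tm$, Taylor's formula shows that if $\|D^2F\|\le L$, then every $h\le r/L$ is acceptable. By \eqref{eq:cosine}, a step costs one gradient and at most $C\eps^{-1}\log d$ values of $F$ on average.

\subsection{Pseudocode}
Draw $N$ independent positions from a law $\nu_0$, and give each the mass $1/N$. For $n=0,1,2,\dots$:
\begin{enumerate}
\item Transfer mass by \eqref{eq:mass}, and remove one highest agent, whose mass is now zero. Break ties by index, and skip this step if $F^n_{\max}=F^n_{\min}$.
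\item For each remaining agent, independently, draw $\omega$ from \eqref{eq:cap}, find $h$ from \eqref{eq:trials}, and move from $x$ to $x-h|\nabla F(x)|\omega$.
\end{enumerate}
The merging and stopping tolerances of \cite{TZ} are set to zero, as is the mass tolerance. The sequence $F(X^n_-)$ is non-increasing.

\section{Light agents and the geometry of level sets}

\subsection{The class of loss functions}
For $\beta>0$ consider the Gibbs measure and its mean loss,
\[
\mu_\beta(dx)=Z(\beta)^{-1}e^{-\beta F(x)}dx,\qquad E(\beta)=\int F\,d\mu_\beta .
\]
Annealing follows these measures from $\beta=\beta_-$ to $\beta=\beta_+$, and ends at the level $E(\beta_+)$. Fix constants $\alpha,L,K,a>0$. The size of the problem is measured by a number $R\ge d\ge2$, typically a power of $d$. We assume that $1/R\le\beta_-\le\beta_+\le R$, that $\nu_0\le R\,\mu_{\beta_-}$, and the following.

\smallskip\noindent
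{\bf (A1) Smoothness and confinement}. $F\in C^2(\R^d)$ has a global minimizer $x^*$, $\|D^2F\|\le L$, $D^2F$ is $R$-Lipschitz in operator norm, and
\[
F(x)-F(x^*)\ge\frac\alpha2|x-x^*|^2-\frac d{\beta_+}.
\]

\noindent
{\bf (A2) Bounded specific heat}. $\beta^2\Var_{\mu_\beta}(F)\le Kd$ for $0<\beta\le2\beta_+$.

\smallskip\noindent
{\bf (A3) Weak Poincar\'e inequality}. For $0<\beta\le\beta_+$, $0<s<1$ and Lipschitz $\chi:\R^d\to[0,1]$,
\[
\Var_{\mu_\beta}(\chi)\le\frac1\beta\Big(\frac Rs\Big)^a\int|\nabla\chi|^2d\mu_\beta+s .
\]

Condition (A3) is the standard criterion for Langevin dynamics to relax in polynomial time from a bounded initial density \cite{RW,HMRW}. It allows deep traps of small Gibbs measure. Condition (A2) says that $F$ fluctuates no more than a sum of $d$ independent terms of size $1/\beta$. The algorithm itself uses no temperature.

\smallskip\noindent
{\bf Conventions}. In the proofs we normalize $x^*=0$ and $F(x^*)=0$, so that $|\nabla F|^2\le2LF$. The letters $c,C$ denote positive constants that depend only on $\alpha,L,K,a,h_0,q$, and $\asymp$ means equality up to such constants. We take
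\begin{equation}\label{eq:regime}
\eps=R^{-b},\qquad R\le e^{c_0d},
\end{equation}
where first $b$ is chosen large and then $c_0$ small. \emph{The constants $c,C$ do not depend on $b$ or $c_0$.} Thus $d$ is large, $R^C\eps$ is small, and $R^Ce^{-cd}$ is smaller than any fixed power of $\eps$.

\subsection{Typical points}
Set $\Phi_\theta(x)=x+\theta\nabla F(x)$ and $\xi=\Delta F-\beta|\nabla F|^2$. For $|\theta|\le1/(2L)$ the map $\Phi_\theta$ is a diffeomorphism of $\R^d$, and
\begin{equation}\label{eq:slope}
|\nabla F(\Phi_\theta x)|\asymp|\nabla F(x)|,\qquad \frac{d}{d\theta}F(\Phi_\theta x)\asymp|\nabla F(x)|^2 .
\end{equation}
Expanding $\log\det(I+\theta D^2F)$ and $F\circ\Phi_\theta$ in $\theta$ gives
\begin{equation}\label{eq:jac}
\mu_\beta(A)=\int\one_A(\Phi_\theta x)\,e^{J_\theta(x)}\mu_\beta(dx),\qquad
|J_\theta-\theta\xi|\le C\theta^2\big(d+\beta|\nabla F|^2\big).
\end{equation}

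\begin{lemma}\label{lem:typical}
There are constants $c_1,C_1$ such that for $0<\beta\le\beta_+$, with
$\cT_\beta=\{\beta F\le C_1d,\ \beta|\nabla F|^2\ge c_1d\}$, we have
\begin{gather}
\mu_\beta(\beta F>C_1d+2t)\le e^{-d-t}\quad(t\ge0),\label{eq:tail}\\
\mu_\beta(\cT_\beta^c)\le2e^{-cd},\qquad cd\le\beta E(\beta)<C_1d,\label{eq:typical}\\
\mu_\beta\big(\cT_\beta\cap\{|\xi|>z\sqrt d\}\big)+\mu_\beta\big(\beta|F-E(\beta)|>z\sqrt d\big)\le4e^{-cz^2}\quad(0<z\le c\sqrt d).\label{eq:conc}
\end{gather}
\end{lemma}

\begin{proof}
Comparison with Gaussian integrals gives
\[
\int e^{\beta F/2}d\mu_\beta=\frac{Z(\beta/2)}{Z(\beta)}\le(2eL/\alpha)^{d/2}.
\]
With $C_1=2+\log(2eL/\alpha)$, this yields \eqref{eq:tail} and $\beta E(\beta)<C_1d$.

By (A1), $\beta|x|^2\le C_2d$ on $\{\beta F\le C_1d\}$. For $0<\tau\le1$, the substitution $x\mapsto(1+\tau)x$ gives
\[
1\ge\int\exp\Big(\frac{\tau d}2-\beta\tau|x||\nabla F|-\frac{\beta\tau^2L}2|x|^2\Big)d\mu_\beta .
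\]
Take $\tau=\min\{1,1/(4LC_2)\}$ and $c_1=1/(64C_2)$. On $\{\beta F\le C_1d\}\setminus\cT_\beta$ the exponent is at least $\tau d/4$, which proves the bound on $\mu_\beta(\cT_\beta^c)$. The lower bound on $E(\beta)$ follows from $|\nabla F|^2\le2LF$.

By \eqref{eq:jac} with $A=\R^d$, we have $\int_{\cT_\beta}e^{\theta\xi}d\mu_\beta\le e^{C\theta^2d}$ for $|\theta|\le1/(2L)$. Since $(\log Z)''=\Var_{\mu_\beta}(F)$, (A2) gives $\int e^{\theta\beta(F-E(\beta))}d\mu_\beta\le e^{2K\theta^2d}$ for $|\theta|\le\frac12$. Markov's inequality with $\theta=\pm cz/\sqrt d$ proves \eqref{eq:conc}.
\end{proof}

\subsection{The step of a massless agent}
Although $F$ is not convex, it is convex along the relevant part of almost every ray. Let $\ell,\kappa$ be small constants, with $\kappa\le h_0/2$. For $g=\nabla F(x)\ne0$, put $\varphi(t)=F(x-t\omega)-F(x)$. We call the ray $(x,\omega)$ \emph{regular} if
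\begin{enumerate}
\item[(i)] $x\in\cP:=\{|\nabla F|^2\ge\ell F\}$;
\item[(ii)] $0<r\le\kappa\ell/4$;
\item[(iii)] $\varphi''\ge\ell$ on $[0,\kappa|g|]$;
\item[(iv)] $\varphi(t)>0$ for all $t\ge\kappa|g|$.
\end{enumerate}
Rays from critical points count as irregular.

\begin{lemma}\label{lem:regular}
The constants $\ell,\kappa$ can be chosen so that the following holds for $R^{-2}\le\beta\le\beta_+$. If $x$ has law $\mu_\beta$ and $\omega$ has the cosine law at $x$, then $(x,\omega)$ is irregular with probability at most $\eps^4$.
\end{lemma}

\begin{proof}
It suffices to bound the probability of each failure by $R^Ce^{-cd}$, and we may restrict to $x\in\cT_\beta$. Take $\ell=\min\{c_1/C_1,c_1/8\}$. Then (i) holds, and (ii) is handled by \eqref{eq:cosine}. For (iii) and (iv) we replace the cosine law by $\sigma$, at the cost of a factor $C\sqrt d$.

\emph{Condition} (iii). By Lemma \ref{lem:typical}, $\Delta F\ge c_1d/2$ outside a set of $\mu_\beta$-measure $Ce^{-cd}$. The function $\omega\mapsto\langle\omega,D^2F(y)\omega\rangle$ is $2L$-Lipschitz, with mean $\Delta F(y)/d$. By concentration on the sphere, the set
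\[
\mathcal N=\{(y,\omega):\langle\omega,D^2F(y)\omega\rangle<c_1/4\}
\]
has $\mu_\beta\otimes\sigma$-measure at most $Ce^{-c_2d}$, with $c_2$ independent of $\kappa$.

Let $t_1=\kappa\sqrt{2LC_1d/\beta}\ge\kappa|g|$. For $0\le t\le t_1$ we have $\beta\varphi(t)\le C\kappa d\le c_2d/2$, once $\kappa$ is small. Hence the Gibbs density at $x$ is at most $e^{c_2d/2}$ times that at $x-t\omega$. For each such $t$, the pairs with $x\in\cT_\beta$ and $(x-t\omega,\omega)\in\mathcal N$ therefore have measure at most $Ce^{-c_2d/2}$. Take a union over a net of mesh $c_1/(8R)$ in $[0,t_1]$, which has at most $R^C$ points. Off this union, the Lipschitz bound on $D^2F$ gives (iii).

\emph{Condition} (iv). Suppose $\varphi(t)\le0$ for some $t\ge\kappa|g|$. Then $t\ge t_2:=\kappa\sqrt{c_1d/\beta}$. Both $t$ and $|\nabla F(x-t\omega)|$ are at most $C\sqrt{d/\beta}$. Hence $\beta\varphi\le1$ on $[t,t+c/\sqrt{\beta d}]$, and
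\[
\int_{t_2}^\infty\one_{\{\beta\varphi(t)\le1\}}\frac{dt}t\ge\frac cd .
\]
Put $\Omega_v=\{\beta F\le v\}$ and $j(z)=\max\{|z|,t_2\}^{-d}/|\mathbb S^{d-1}|$. If $x\in\cT_\beta$ and $\beta F(y)\le\beta F(x)+1$, then
\[
e^{-\beta F(x)}\le e^2\int_0^{C_1d+2}e^{-v}\one_{\Omega_v}(x)\one_{\Omega_v}(y)\,dv .
\]
In polar coordinates, the measure of the pairs violating (iv) is thus at most
\begin{equation}\label{eq:riesz}
\frac{Cd}{Z(\beta)}\int_0^{C_1d+2}e^{-v}\int_{\Omega_v}\int_{\Omega_v}j(x-y)\,dx\,dy\,dv .
\end{equation}
The kernel $j$ is radial and non-increasing. By the Riesz rearrangement inequality \cite[Theorem 3.7]{LL}, the inner double integral does not decrease if $\Omega_v$ is replaced by a ball of the same volume. By (A1), this ball has radius at most $\varrho=C\sqrt{d/\beta}$. Its intersection with its translate by $z$ has volume at most $|\Omega_v|e^{-d|z|^2/(8\varrho^2)}$. So the double integral is at most
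\[
|\Omega_v|\int_0^\infty\min\{1,(t/t_2)^d\}\,e^{-dt^2/(8\varrho^2)}\,\frac{dt}t\le Ce^{-cd}|\Omega_v|,
\]
as one sees by splitting at $t_2/2\asymp\varrho$. Since $\int_0^\infty e^{-v}|\Omega_v|\,dv=Z(\beta)$, the quantity \eqref{eq:riesz} is at most $Cde^{-cd}$.
\end{proof}

On a regular ray, $\{t\ge0:\varphi(t)\le0\}$ is an interval $[0,t_*]$. By (ii) and (iii),
\begin{equation}\label{eq:chord}
\frac{2r|g|}L\le t_*\le\frac{2r|g|}\ell\le\frac{\kappa|g|}2,\qquad
|\varphi(t)|\ge\frac\ell2\,t\,|t-t_*|\quad(0\le t\le2t_*).
\end{equation}
The first trial in \eqref{eq:trials} has length $h|g|>t_*$. A massless agent therefore moves a distance $t_*e^{-\eps V}$, where $V$ is uniform on $[0,1]$ given the ray.

Let $P(x,dy)=k(x,y)\,dy$ be the transition kernel of a massless agent, killed whenever its ray is irregular. In polar coordinates we find that $k(x,y)$ equals
\begin{equation}\label{eq:kernel}
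\bar k(x,y)=\frac{\langle x-y,\hat g(x)\rangle_+}{\eps\,b_d\,|\mathbb S^{d-1}|\,|x-y|^{d+1}}
\end{equation}
if the ray from $x$ through $y$ is regular and
\begin{equation}\label{eq:window}
F(y)\le F(x)<F\big(x+e^\eps(y-x)\big).
\end{equation}
Otherwise $k(x,y)=0$. The next lemma is a dissipative form of the fact that the cosine billiard preserves surface measure.

\begin{lemma}\label{lem:invariant}
For every $y$, $\ \int|\nabla F(x)|\,k(x,y)\,dx\le(1+C\eps)|\nabla F(y)|$.
\end{lemma}

\begin{proof}
Write $x=y+t\omega$, $\psi(t)=F(y+t\omega)$ and $I_\omega=\{t>0:k(y+t\omega,y)>0\}$. The integral equals
\[
\frac1{b_d}\int\sigma(d\omega)\ \frac1\eps\int_{I_\omega}\psi'(t)\frac{dt}t .
\]
Fix $\omega$ with $I_\omega\neq\emptyset$, and put $s=-\psi'(0)$ and $\eps'=e^\eps-1$. For $t\in I_\omega$ we have $\ell\le\psi''\le L$ on $[0,t]$, and \eqref{eq:window} gives
\begin{equation}\label{eq:psi}
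0\le\psi(t)-\psi(0)<\psi(-\eps't)-\psi(0)\le s\eps't+\tfrac12L(\eps't)^2 .
\end{equation}
It follows that $s>0$ and $2s/L\le t\le4s/\ell$. Let $t_-$ and $t_+$ be the infimum and supremum of $I_\omega$. By \eqref{eq:psi},
\[
\psi(t_+)-\psi(t_-)\le(1+C\eps)\,\eps s\,t_+ .
\]
Convexity and $\psi(t_-)\ge\psi(0)$ give $\psi'\ge\ell t_-/2$ on $[t_-,t_+]$. Since $t_\pm\asymp s$, we obtain $t_+\le(1+C\eps)t_-$. Hence
\[
\frac1\eps\int_{I_\omega}\psi'(t)\frac{dt}t\le\frac{\psi(t_+)-\psi(t_-)}{\eps t_-}\le(1+C\eps)s .
\]
Finally, $\int s_+\,d\sigma=b_d|\nabla F(y)|$.
\end{proof}

Call $x$ \emph{good} if $P(x,\R^d)\ge1-\eps^2$. Good points lie in $\cP$, and by Lemma \ref{lem:regular},
\begin{equation}\label{eq:good}
\mu_\beta(x\text{ is not good})\le\eps^2,\qquad R^{-2}\le\beta\le\beta_+ .
\end{equation}

\begin{lemma}\label{lem:overlap}
Let $x$ be good, and let $E=F(x)$. Then $P(x,\{F<E-\eps E/d^2\})\ge0.9$. If $x'$ is good, $|x-x'|\le\sqrt E/d^2$ and $|F(x')-E|\le\eps E/d^2$, then
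\[
\int\min\{k(x,y),k(x',y)\}\,dy\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $Y$ be the set of end points of the regular steps from $x$ with $c\le r\sqrt d\le C$ and $0.01\le V\le0.99$. By \eqref{eq:cosine}, the constants can be fixed so that $P(x,Y)\ge0.9$. Since $|g|^2\asymp E$, \eqref{eq:chord} gives, for $y\in Y$,
\begin{gather*}
|x-y|\asymp\sqrt{E/d},\qquad\langle x-y,\hat g(x)\rangle\asymp\sqrt E/d,\\
F(y)\le E-c\eps E/d,\qquad F\big(x+e^\eps(y-x)\big)\ge E+c\eps E/d .
\end{gather*}
This proves the first assertion.

Now replace $x$ by $x'$. The point $x+e^\eps(y-x)$ moves by at most $2\eps|x-x'|$, so the value of $F$ there changes by at most $C\eps E/d^2$. Thus \eqref{eq:window} holds for $(x',y)$. In \eqref{eq:kernel}, the numerator changes by a factor $1+O(d^{-1})$, and the denominator by a factor $(1+O(d^{-3/2}))^{d+1}$. Hence $\bar k(x',y)\ge0.9\,k(x,y)$ on $Y$.

On $Y$ we have $k(x',y)=\bar k(x',y)$ unless the ray from $x'$ through $y$ is irregular. In polar coordinates, $\bar k(x',y)\,dy$ is the product of the cosine law and $dt/(\eps t)$, and $t\asymp\sqrt{E/d}$ on $Y$. So irregular rays account for a mass of at most $\eps^2\cdot C/\eps$. The overlap is at least $0.81-C\eps$.
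\end{proof}

\subsection{Isoperimetry passes to the level sets}
The measure $\mu_\beta$ is spread over heights within about $\sqrt d/\beta$ of $E(\beta)$. The maps $\Phi_\theta$ cover this range with $\theta\sim d^{-1/2}$, and by \eqref{eq:jac} and \eqref{eq:conc} they typically distort $\mu_\beta$ by a bounded factor on this scale. This lets us compare $\mu_\beta$ with its restriction to an arbitrarily thin shell. For $A\subset\R^d$, set
\[
\widehat A=\{x:\ \Phi_\theta(x)\in A\text{ for some }|\theta|\le1/(2L)\}.
\]

\begin{lemma}\label{lem:sweep}
Let $0<\beta\le\beta_+$ and $w>0$.
\begin{enumerate}
\item[(a)] Let $A$ be compact. If $|\nabla F|^2\asymp d/\beta$ on $A$, and $F$ varies by at most $w$ on $A$, then $\mu_\beta(A)\le C\beta w\,\mu_\beta(\widehat A)$.
\item[(b)] Let $\beta w\le1$ and $D\subset\Sigma:=\{E(\beta)<F\le E(\beta)+w\}$. Suppose that a set $X$ is disjoint from $\widehat{\Sigma\setminus D}$, and that $\mu_\beta(X)\ge2p$ with $p\ge e^{-cd}$. Then $\mu_\beta(D)\ge p^C\beta w/d$.
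\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:slope}, $|\nabla F|^2\asymp d/\beta$ on $\widehat A$. So for $x\in\widehat A$, the set of $|\theta|\le1/d$ with $\Phi_\theta x\in A$ has length at most $C\beta w/d$. Also $|\xi(x)|\le Cd$, whence $J_\theta(x)\le C$ for $|\theta|\le1/d$. Integrate \eqref{eq:jac} over this range of $\theta$.

(b) Let $z=C\sqrt{\log(1/p)}$. By Lemma \ref{lem:typical}, the points of $X\cap\cT_\beta$ with $|\xi|\le z\sqrt d$ and $\beta|F-E(\beta)|\le z\sqrt d$ have measure at least $p$. For such a point, \eqref{eq:slope} shows that $\Phi_\theta x$ crosses the whole shell $\Sigma$ within the range $|\theta|\le Cz/\sqrt d\le1/(2L)$. The crossing occupies a $\theta$-interval of length at least $c\beta w/d$. On that interval, $\Phi_\theta x\in D$ and $J_\theta(x)\ge-Cz^2$. Integrating \eqref{eq:jac} over $|\theta|\le1/(2L)$ gives $\mu_\beta(D)\ge c\,p\,e^{-Cz^2}\beta w/d$.
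\end{proof}

From now on we fix
\begin{equation}\label{eq:scales}
E_0=E(\beta_+),\qquad w=\eps E_0/d^2,\qquad\rho=\sqrt{E_0}/d^2 .
\end{equation}
By \eqref{eq:typical}, $\beta_+w\le C\eps$, $w\ge\eps R^{-C}$ and $\rho\ge R^{-C}$.

\begin{proposition}\label{prop:iso}
Let $R^{-2}\le\beta\le\beta_+$ and $\Sigma=\{E(\beta)<F\le E(\beta)+w\}$. Then
\begin{equation}\label{eq:shell}
\mu_\beta(\Sigma)\ge c\beta w/d,\qquad\mu_\beta(\Sigma\cap\cP)\le C\beta w .
\end{equation}
Let $\eps\le v\le1$, and let $A,B\subset\Sigma\cap\cP$ be Borel sets with $\dist(A,B)\ge\rho$ and $\mu_\beta(A),\mu_\beta(B)\ge v\beta w$. Then, for a constant $C_3\ge1$,
\[
\mu_\beta\big(\Sigma\setminus(A\cup B)\big)\ge(v/R)^{C_3}\beta w .
\]
\end{proposition}

\begin{proof}
On $\Sigma\cap\cP$ we have $|\nabla F|^2\asymp d/\beta$. So \eqref{eq:shell} follows from Lemma \ref{lem:sweep}, with $D=\Sigma$ and $X=\R^d$ in part (b). By inner regularity we may take $A$ and $B$ compact. Part (a) gives $\mu_\beta(\widehat A),\mu_\beta(\widehat B)\ge cv$.

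We claim that $\dist(\widehat A,\widehat B)\ge c\rho$. Let $\Phi_\theta x\in A$ and $\Phi_{\theta'}x'\in B$, with $|\theta|,|\theta'|\le1/(2L)$ and $\tau:=|x-x'|\le\rho$. Then $|\Phi_\theta x-\Phi_\theta x'|\le2\tau$, so that
\[
|F(\Phi_\theta x')-F(\Phi_{\theta'}x')|\le w+C\tau\sqrt{d/\beta}.
\]
By \eqref{eq:slope} and \eqref{eq:scales},
\[
|\Phi_\theta x'-\Phi_{\theta'}x'|\le C\big(w\sqrt{\beta/d}+\tau\big)\le C(\eps\rho+\tau).
\]
Hence $\rho\le|\Phi_\theta x-\Phi_{\theta'}x'|\le C(\eps\rho+\tau)$, which proves the claim.

The function $\chi=\min\{1,\dist(\cdot,\widehat A)/(c\rho)\}$ equals $0$ on $\widehat A$ and $1$ on $\widehat B$, so its variance is at least $cv^2$. Its gradient is at most $C/\rho$, and vanishes almost everywhere outside $X=(\widehat A\cup\widehat B)^c$. Condition (A3) with $s=cv^2/2$ gives $\mu_\beta(X)\ge(v/R)^C$. Now apply Lemma \ref{lem:sweep}(b) with $D=\Sigma\setminus(A\cup B)$. The required lower bound on $p$ follows from $v\ge\eps$ and \eqref{eq:regime}.
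\end{proof}

\section{Convergence and error analysis}

\subsection{A massless agent reaches the annealing level}
Lemma \ref{lem:invariant} allows the density of the agent to grow by a factor $1+C\eps$ at each step. Over the whole descent this amounts to a factor exponential in $d$, however small $\eps$ is, and Proposition \ref{prop:iso} says nothing about exponentially small sets. We therefore cap the \emph{occupation density} of the agent at a polynomial height, and show that the cap discards little probability. Step 3 uses the argument by overlap and isoperimetry of Lov\'asz and Simonovits \cite{LS}.

\begin{proposition}\label{prop:massless}
Let $n_0=\lceil\eps^{-2}\rceil$. With probability at least $1-1/R$, a massless agent started from $\nu_0$ enters $\{F\le E_0\}$ within $n_0$ steps, using only regular rays on the way.
\end{proposition}

\begin{proof}
\emph{Step 1. A reference measure.} For each integer $j\ge0$ with $E_j:=E_0+jw<C_1d/\beta_-$, let $\Sigma_j=\{E_j<F\le E_j+w\}$. There are at most $R^C/w$ such shells. Let $\cB$ be their union, and $\cG$ the set of good points in $\cB$. The function $E(\beta)$ is continuous and decreasing, so by \eqref{eq:typical} there are $\beta_j\in[R^{-2},\beta_+]$ with $E(\beta_j)=E_j$. Write $\mu_j=\mu_{\beta_j}$, and define
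\[
W(E)=\max_{R^{-2}\le\beta\le\beta_+}\frac{e^{-\beta E}}{Z(\beta)},\qquad
\Lambda_0=W(F)\,dx,\qquad\Lambda=|\nabla F|\,\Lambda_0 .
\]
Since $\log Z$ is convex, the maximum for $E=E_j$ is attained at $\beta_j$. As $W$ is decreasing,
\begin{equation}\label{eq:compare}
\mu_j\le\Lambda_0\le e\,\mu_j\quad\text{on }\{E_j\le F\le E_j+1/\beta_+\}\supset\Sigma_j .
\end{equation}
At most $R^C$ of these wider slabs suffice to cover $\cB$. Also, $|\nabla F|\le R^C$ on $\cB$ and $|\nabla F|\ge R^{-C}$ on $\cG$. With \eqref{eq:good}, this gives
\begin{equation}\label{eq:sizes}
(\Lambda_0+\Lambda)(\cB)\le R^C,\qquad(\Lambda_0+\Lambda)(\cB\setminus\cG)\le R^C\eps^2 .
\end{equation}
Let $P^*u$ be the density of the measure $(u\Lambda)P$ with respect to $\Lambda$. A step does not increase $F$, and so does not decrease $W(F)$. Lemma \ref{lem:invariant} therefore shows that $P^*$ is well defined and that
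\begin{equation}\label{eq:subinv}
P^*1\le1+C\eps .
\end{equation}
Finally, $f_0:=\one_\cG\,d\nu_0/d\Lambda$ is at most $R^C$, because $\nu_0\le R\Lambda_0$.

\smallskip
\emph{Step 2. The capped occupation density.} Stop the agent when it leaves $\cG$ or draws an irregular ray. Let $\Gamma(A)$ be its expected number of visits to $A\subset\cG$ before it stops. Then
\[
\frac{d\Gamma}{d\Lambda}=\sum_{n\ge0}(\one_\cG P^*)^nf_0 .
\]
By Lemma \ref{lem:overlap}, each visit to $\Sigma_j$ is the last one with probability at least $0.9$, since the agent never climbs. Hence
\begin{equation}\label{eq:visits}
\Gamma(\Sigma_j)\le2,\qquad\Gamma(\cG)\le R^C/\eps .
\end{equation}
For $M>0$, monotone iteration from zero gives a solution of
\begin{equation}\label{eq:capped}
u=\one_\cG\min\{M,\ \eps f_0+P^*u\},\qquad0\le u\Lambda\le\eps\Gamma .
\end{equation}
By \eqref{eq:compare} and \eqref{eq:visits}, $\int_{\Sigma_j}u\,d\mu_j\le R^C\eps$, whatever the value of $M$. By \eqref{eq:shell}, $\mu_j(\Sigma_j)\ge R^{-C}\eps$. We can therefore fix $M=R^C$, \emph{independently of $\eps$}, so that
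\begin{equation}\label{eq:half}
\mu_j\big(\Sigma_j\cap\{u\le M/2\}\big)\ge\tfrac12\mu_j(\Sigma_j)\ge c\beta_jw/d\qquad\text{for all }j.
\end{equation}

\smallskip
\emph{Step 3. The cap is rarely attained.} Expand the square below, and use \eqref{eq:subinv} together with $P^*u\ge u-\eps f_0$. This gives
\[
\begin{split}
\int_\cG\Lambda(dx)\int P(x,dy)\,|u(x)-u(y)|^2
&\le(2+C\eps)\int u^2d\Lambda-2\int uP^*u\,d\Lambda\\
&\le C\eps\int u^2d\Lambda+2\eps\int uf_0\,d\Lambda\le R^C\eps .
\end{split}
\]
By the Cauchy--Schwarz inequality and averaging over thresholds, there is $M'\in(M/2,M)$ such that $S=\{u>M'\}\subset\cG$ satisfies
\[
\int_\cG\Lambda(dx)\int P(x,dy)\,|\one_S(x)-\one_S(y)|\le R^C\sqrt\eps .
\]
Define
\[
A=\{x\in S:P(x,S^c)<\tfrac14\},\qquad B=\{x\in\cG\setminus S:P(x,S)<\tfrac14\},
\]
and $D=\cB\setminus(A\cup B)$. The last estimate and \eqref{eq:sizes} give $\Lambda_0(D)\le R^C\sqrt\eps$. For $x\in A$ and $x'\in B$, the overlap of $k(x,\cdot)$ and $k(x',\cdot)$ is less than $\frac12$. So Lemma \ref{lem:overlap} gives $\dist(A\cap\Sigma_j,B\cap\Sigma_j)\ge\rho$.

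Let $\eps\le v\le R^{-2}$. We distinguish two kinds of shells.

Case (i): $\mu_j(D\cap\Sigma_j)<(v/R)^{C_3}\beta_jw$. By \eqref{eq:half}, $\mu_j(B\cap\Sigma_j)\ge v\beta_jw$. Proposition \ref{prop:iso} then forces $\mu_j(A\cap\Sigma_j)<v\beta_jw$. Hence $\mu_j(S\cap\Sigma_j)\le2v\beta_jw$.

Case (ii): $\mu_j(D\cap\Sigma_j)\ge(v/R)^{C_3}\beta_jw$. Then \eqref{eq:shell} gives
\[
\mu_j(S\cap\Sigma_j)\le C\beta_jw\le C(R/v)^{C_3}\mu_j(D\cap\Sigma_j).
\]

Summing over all shells, we obtain
\begin{equation}\label{eq:rare}
\Lambda(u=M)\le\Lambda(S)\le R^Cv+(R/v)^C\sqrt\eps .
\end{equation}

\smallskip
\emph{Step 4. Balance of probability.} By \eqref{eq:subinv}, $\eps f_0+P^*u\le M+R^C\eps$. So integrating \eqref{eq:capped} gives
\[
\int u\,d\Lambda\ge\eps\nu_0(\cG)+\int_\cG P^*u\,d\Lambda-R^C\eps\,\Lambda(u=M).
\]
A step from $\cG$ is killed, or lands in one of the sets $\cG$, $\cB\setminus\cG$ and $\{F\le E_0\}$. The definition of good points, \eqref{eq:sizes} and \eqref{eq:subinv} therefore give
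\[
\int u\,d\Lambda\le\int_\cG P^*u\,d\Lambda+\int u(x)P(x,\{F\le E_0\})\,\Lambda(dx)+R^C\eps^2 .
\]
Combine the two inequalities and use $u\Lambda\le\eps\Gamma$:
\[
\int P(x,\{F\le E_0\})\,\Gamma(dx)\ge\nu_0(\cG)-R^C\Lambda(u=M)-R^C\eps .
\]
The left side is the probability that the agent starts in $\cG$ and stops by entering $\{F\le E_0\}$. By \eqref{eq:tail} and \eqref{eq:good}, $\nu_0(\cG)+\nu_0(F\le E_0)\ge1-\eps$. By \eqref{eq:visits}, the agent runs for more than $n_0$ steps with probability at most $R^C\eps$. In view of \eqref{eq:rare}, the total probability of failure is at most $R^Cv+(R/v)^C\sqrt\eps$. Choose $v=R^{-C-2}$, and then $b$ large.
\end{proof}

\subsection{The swarm reaches the annealing level}
In the swarm, all agents start with equal mass. The next theorem shows that the protocol \eqref{eq:mass} produces enough agents which behave as massless ones.

\begin{theorem}\label{thm:anneal}
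There are $b,c_0>0$, depending only on $\alpha,L,K,a,h_0,q$, with the following property. Let $2\le d\le R\le e^{c_0d}$ and $1/R\le\beta_-\le\beta_+\le R$. Let $F$ satisfy {\rm(A1)--(A3)}, and let $\nu_0\le R\mu_{\beta_-}$. Run wide-angle SBRD with any $\lambda\in(0,1)$, with $\eps=R^{-b}$ and $N=\lceil\eps^{-7}\rceil$. Then, with probability at least $1-e^{-R}$,
\[
F(X_-^n)\le\int F\,d\mu_{\beta_+}\qquad\text{for all }n\ge\eps^{-2}.
\]
\end{theorem}

\begin{proof}
\emph{Most agents are light.} Let $w'=c/(R\beta_-)$. By Lemma \ref{lem:sweep}(a), applied within $\cT_{\beta_-}$, the initial height of an agent lies in any given interval of length $w'$ with probability at most $R(C\beta_-w'+2e^{-cd})\le\frac18$. Let $E'$ be a lower quartile of the initial height. With probability at least $1-2e^{-cN}$, some agent starts at height at most $E'$, and at least half of the agents start above $E'+w'$. By \eqref{eq:tail}, $F^0_{\max}\le CR/\beta_-$ with probability at least $1-e^{-2R}$.

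On these events, half of the agents have $\eta_i^0\ge(c/R^2)^q$. So the first minimizer receives a mass of at least $R^{-C}$. Call an agent a \emph{leader} once it has been the minimizer. Mass flows only to leaders, so their total mass never decreases. During the first $n_0$ iterations there are at most $n_0$ leaders, and the largest mass is therefore at least $R^{-C}/n_0$. Every other agent has mass at most $1/N$, and hence
\begin{equation}\label{eq:light}
\tm\le R^Cn_0/N\le\eps^4 .
\end{equation}

\emph{Light agents move as massless ones.} Attach to each agent a massless \emph{shadow} with the same initial position, the shadows being independent. Until the two separate, the agent uses the shadow's $U$. It also uses the shadow's direction if that direction has $r\ge\tm$, and otherwise draws afresh from \eqref{eq:cap}. Since $\tm$ is determined by the past, this gives the swarm its correct law.

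Call a step of a shadow \emph{robust} if it is regular and $rV\ge L\eps^3/\ell$. An agent that satisfies \eqref{eq:light} copies a robust step. Indeed, $r\ge\tm$, and the earlier trials are rejected by both. For the accepted length $t=t_*e^{-\eps V}$, \eqref{eq:chord} gives $t_*-t\ge\eps Vr|g|/L$, and then $\varphi(t)\le-\frac12\eps^4t|g|$. This implies \eqref{eq:descent}.

By \eqref{eq:cosine}, a step is regular but not robust with probability at most $C\sqrt d\,\eps^3$. By Proposition \ref{prop:massless}, each shadow therefore reaches $\{F\le E_0\}$ by time $n_0$, using robust steps only, with probability at least $\frac12$. By independence, at least $N/4$ shadows do so, with probability at least $1-e^{-cN}$. At most $2n_0<N/4$ agents become leaders or are removed in the first $n_0$ iterations. Hence some agent follows its shadow all the way into $\{F\le E_0\}$. The exceptional probabilities sum to less than $e^{-R}$.
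\end{proof}

\subsection{Convergence to the global minimizer}
We say that (A1)--(A3) hold \emph{at all temperatures} if they hold for every $\beta_+>0$, with the same $R$. The term $d/\beta_+$ in (A1) then drops out.

\begin{theorem}\label{thm:global}
Suppose that {\rm(A1)--(A3)} hold at all temperatures. Keep the other assumptions and the parameters of Theorem \ref{thm:anneal}, with a larger $b$ and a smaller $c_0$. Then $X_-^n\to x^*$ with probability at least $1-e^{-R}$. Moreover, for every $0<\delta<1$,
\[
\mathbb P\big(F(X^n_-)-F(x^*)>\delta\big)\le e^{-R}+\delta
\qquad\text{for }n\ge\eps^{-2}\big(2+\log(1/\delta)\big).
\]
The expected number of evaluations of $F$ and $\nabla F$ up to the first such $n$ is at most $R^{11b}\log(2/\delta)$.
\end{theorem}

\begin{proof}
By (A1), $D^2F(0)\ge\alpha I$. So $D^2F\ge\frac\alpha2I$ on the ball of radius $\alpha/(2R)$, and this ball contains $\Omega=\{F\le\alpha^3/(8R^2)\}$. Apply Theorem \ref{thm:anneal} with $R^4$ in place of $R$, and with $\beta_+=R^4$. By \eqref{eq:typical}, $X^{n_0}_-\in\Omega$ with probability at least $1-e^{-R}$.

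Consider a step from $x\in\Omega\setminus\{0\}$, with any relative mass. Strong convexity gives $|g|^2\ge\alpha F(x)$. It also shows that the acceptable lengths $t=h|g|$ form an interval $(0,\hat t\,]$, with $\hat t\ge r|g|/L$, and that on this interval
\[
\varphi(t)\le\varphi(t)+\tfrac12\lambda\tm|g|t\le-\tfrac\alpha4\,t(\hat t-t).
\]
The accepted length is at least $\frac12\min\{\hat t,h_0|g|\}\ge cr|g|$. With probability at least $\frac12$ over $U$, no trial length falls in $(e^{-\eps/2}\hat t,\hat t\,]$, and then $\varphi(t)\le-c\eps r^2|g|^2$. By \eqref{eq:cosine}, $\mathbb E\,r^2\ge1/d$ for every $\tm$. The current minimizer is never removed, so
\[
\mathbb E\big[F(X_-^{n+1})\,\big|\,\text{past}\big]\le(1-c\eps/d)\,F(X_-^n)\qquad\text{whenever }X^n_-\in\Omega .
\]
Since $c\eps/d\ge2\eps^2$ and $F\le1$ on $\Omega$, Markov's inequality gives the error bound. Monotonicity of $F(X^n_-)$ and (A1) give the convergence. Each iteration costs at most $CN\eps^{-1}\log d$ evaluations on average.
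\end{proof}

\section{Benchmark results}

\subsection{Polynomial cost with exponentially many local minima}
Let $f\in C^3(\R)$ be such that $f(t)-t^2$ and its first three derivatives are bounded. Assume that $f$ has a unique global minimizer $t^*$, with $f''(t^*)>0$. The \textbf{Rastrigin} function corresponds to
\begin{equation}\label{eq:rastrigin}
f(t)=t^2+10(1-\cos2\pi t).
\end{equation}
The \textbf{Styblinski--Tang} function corresponds to $f(t)=\frac12(t^4-16t^2+5t)$ on its usual range $[-5,5]$, continued by a smooth positive function that equals $t^2$ for large $|t|$. In both cases $\sum_if(x_i)$ has exponentially many local minima.

We allow a coupling among all the coordinates, and a rotation and shift unknown to the algorithm:
\begin{equation}\label{eq:class}
F(x)=H\big(Q(x-x_0)\big),\qquad H(x)=\sum_{i=1}^df(x_i)+G(x).
\end{equation}
Here $Q$ is orthogonal, $|x_0|\le d$, $D^2G$ is $d$-Lipschitz, and
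\begin{equation}\label{eq:coupling}
|G|\le d,\qquad|\partial_iG|\le\delta_0,\qquad\sum_j\sup|\partial_i\partial_jG|\le\delta_0\quad\text{for all }i .
\end{equation}

\begin{theorem}\label{thm:bench}
There are $\delta_0,b,d_0>0$, depending only on $f,h_0,q$, such that the following holds for $d\ge d_0$ and every $F$ of the form \eqref{eq:class}--\eqref{eq:coupling}. Start wide-angle SBRD from the uniform law on $\{|x|\le d^2\}$, with $\eps=d^{-b}$ and $N=\lceil\eps^{-7}\rceil$. Then $X^n_-$ converges to the global minimizer with probability at least $1-e^{-d}$. With probability at least $1-e^{-d}-\delta$, accuracy $\delta$ is attained by a run whose expected cost is $d^{O(1)}\log(2/\delta)$ evaluations.
\end{theorem}

\begin{proof}
We check the hypotheses of Theorem \ref{thm:global} with $R=d^4$. In this proof, constants depend only on $f$. Conditions (A1)--(A3) are invariant under rigid motions, so it suffices to check them for $H$.

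We have $f(t)-f(t^*)\ge c(t-t^*)^2$ on $\R$, and $f''\ge c$ on an interval $I$ centered at $t^*$. Let $\tilde f=f+p$, where $|p'|,|p''|\le\delta_0$ and $\delta_0$ is small. Then $\tilde f''\ge c$ on $I$, and $\tilde f(t)-\tilde f(t^*)\ge c(t-t^*)^2$ outside the middle half of $I$. So the global minimizer $\tilde t$ of $\tilde f$ lies in that middle half, and
\begin{equation}\label{eq:site}
c(t-\tilde t)^2\le\tilde f(t)-\tilde f(\tilde t)\le C(t-\tilde t)^2\qquad\text{on }\R .
\end{equation}
Every coordinate section of $H$ is such an $\tilde f$.

\emph{Condition} (A1). Let $x^*$ minimize $H$. Then $x_i^*\in I$, and $x_i^*$ is a critical point of $f(t)+\partial_iG(x^*)t$, hence its minimizer. Summing \eqref{eq:site} over $i$ and using $\|D^2G\|\le\delta_0$ gives $H(x)-H(x^*)\ge(c-\delta_0)|x-x^*|^2$. The smoothness bounds are immediate.

\emph{Condition} (A2). Let $\pi_i$ be the conditional law of $x_i$ under $\mu_\beta$, given the other coordinates. By \eqref{eq:site}, for all $\beta>0$,
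\begin{equation}\label{eq:onesite}
\Var_{\pi_i}(x_i)\le C/\beta,\qquad\Var_{\pi_i}(H)\le C/\beta^2,\qquad\pi_i(I^c)\le Ce^{-c\beta}.
\end{equation}
For a $1$-Lipschitz function $\chi(x_i)$ and $j\ne i$,
\[
\Big|\partial_j\int\chi\,d\pi_i\Big|=\beta\big|\operatorname{Cov}_{\pi_i}(\chi,\partial_jG)\big|\le C\sup|\partial_i\partial_jG|=:c_{ij}.
\]
Thus $\pi_i$ is $c_{ij}$-Lipschitz in $x_j$ for the Wasserstein distance $W_1$, and $\max_i\sum_{j\neq i}c_{ij}\le\frac12$ when $\delta_0$ is small. For a measure with finite second moments that satisfies this Dobrushin condition, a theorem of Wu \cite[Theorem 2.1]{Wu} gives
\begin{equation}\label{eq:wu}
\Var_{\mu_\beta}(\chi)\le2\sum_i\int\Var_{\pi_i}(\chi)\,d\mu_\beta\qquad\text{for all }\chi\in L^2(\mu_\beta).
\end{equation}
The choice $\chi=H$ gives (A2).

\emph{Condition} (A3). We use two standard facts \cite{BGL}. A density $e^{-\psi}$ on an interval, with $\psi''\ge\tau>0$, has Poincar\'e constant at most $1/\tau$. Adding to $\psi$ a function of oscillation $\tau'$ multiplies this bound by at most $e^{\tau'}$.

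Each section of $H$ is the sum of a bounded function and a uniformly convex one, and is itself uniformly convex on $I$. For $0\le\chi\le1$, \eqref{eq:onesite} and \eqref{eq:wu} therefore give both
\[
\Var_{\mu_\beta}(\chi)\le\frac{2e^{C\beta}}\beta\int|\nabla\chi|^2d\mu_\beta
\quad\text{and}\quad
\Var_{\mu_\beta}(\chi)\le\frac C\beta\int|\nabla\chi|^2d\mu_\beta+Cde^{-c\beta}.
\]
If $Cde^{-c\beta}\le s$, use the second bound. Otherwise $2e^{C\beta}\le(R/s)^a$ for a suitable constant $a$, and we use the first.

\emph{The initial law.} Take $\beta_-=1/(2d^3)$. Since $\big|F(x)-|x-x_0|^2\big|\le Cd$, the density of $\mu_{\beta_-}$ on $\{|x|\le d^2\}$ is at least $c(2\pi ed^3)^{-d/2}$. By Stirling's formula, the uniform density on this ball is at most $C\sqrt d\,(2\pi ed^3)^{-d/2}$. Hence $\nu_0\le R\mu_{\beta_-}$.
\end{proof}

\subsection{The narrow cone needs exponentially many agents}
Finally, we show that the law of the direction matters. Replace \eqref{eq:cap} by
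\[
\omega=r\hat g+\sqrt{1-r^2}\,\zeta,\qquad r\ge\tfrac12(1+\tm),
\]
where $\zeta$ is uniform on the unit sphere of $g^\perp$, independently of $r$ and $U$. This covers the directions of both SBGD and the original SBRD.

\begin{proposition}\label{prop:narrow}
Let $F=\sum_if(x_i)$ be the Rastrigin function \eqref{eq:rastrigin}. Let the initial coordinates be independent with law $\nu$, where $\nu$ is uniform on $[-3,3]$ or has density proportional to $e^{-f}$. There are absolute constants $\bar h,c>0$ such that, for $h_0\le\bar h$ and all $N,\eps,\lambda,q$, the narrow-cone swarm satisfies
\[
\mathbb P\big(\text{some agent ever enters }[-\tfrac12,\tfrac12]^d\big)\le Ne^{-cd}.
\]
\end{proposition}

\begin{proof}
If $h_0\le1/(2L)$, the first trial $h\le h_0$ is always accepted, and the new position $x'$ satisfies $F(x')\le F(x)-h|g|^2/4$. Choose a smooth even function $\psi$, non-increasing in $|t|$, with $\psi=1$ for $|t|\le0.6$ and $\psi=0$ for $|t|\ge0.9$. Since $f'<0$ on $[0.6,0.9]$, we have $\psi'f'\ge0$. Thus $\Psi(x)=\sum_i\psi(x_i)$ satisfies $\langle\nabla\Psi,g\rangle\ge0$, and
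\[
\Psi(x')\le\Psi(x)-h|g|\sqrt{1-r^2}\,\langle\nabla\Psi,\zeta\rangle+Ch^2|g|^2 .
\]
We have $|\nabla\Psi|^2\le Cd$, and $\mathbb E\,e^{\langle y,\zeta\rangle}\le e^{|y|^2/(2(d-1))}$ for every $y$. Averaging over $\zeta$ therefore gives $\mathbb E\,e^{\Psi(x')-\Psi(x)}\le e^{C_4h^2|g|^2}$, with an absolute constant $C_4$. Hence $\exp(\Psi+4C_4h_0F)$ is a supermartingale along the path of each agent.

On the cube, this supermartingale is at least $e^d$. By the maximal inequality, a given agent enters the cube with probability at most
\[
\Big(\int e^{\psi-1+4C_4h_0f}\,d\nu\Big)^d .
\]
As $h_0\to0$, the integral decreases to $\int e^{\psi-1}d\nu<1$. A union bound over the agents completes the proof.
\end{proof}

For $\nu\propto e^{-f}$, the initial law is the Gibbs measure at $\beta=1$, so Theorem \ref{thm:global} applies to the same data with the same $h_0$. The two swarms then share the loss, the initial law, the mass transfer and the backtracking. The number of agents required is exponential in $d$ with the narrow cone, and polynomial with the cosine law.

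\begin{thebibliography}{99}

\bibitem{Ar} L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. \emph{Pacific J. Math.}, 16:1--3, 1966.

\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BM} F. Barthe and E. Milman. Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems. arXiv:1202.5318, 2012.

\bibitem{Bo} C. G. E. Boender et al. Shake-and-bake algorithms for generating uniform points on the boundary of bounded polyhedra. \emph{Oper. Res.}, 39:945--954, 1991.

\bibitem{BRV} S. Bonandin, K. Riedl, and S. Veneruso. Exploiting structure with anisotropic consensus-based optimization. arXiv:2607.10205, 2026.

\bibitem{BCDG} L. Bussolari, P. Contucci, M. Degli Esposti, and C. Giardin\`a. Energy-decreasing dynamics in mean-field spin models. arXiv:cond-mat/0210545, 2002.

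\bibitem{DV} A. B. Dieker and S. S. Vempala. Stochastic billiards for sampling from the boundary of a convex set. \emph{Math. Oper. Res.}, 40:888--901, 2015.

\bibitem{DGLT} Z. Ding, M. Guerra, Q. Li, and E. Tadmor. Swarm-based gradient descent meets simulated annealing. arXiv:2404.18015, 2024.

\bibitem{EBKZ} V. Erba, F. Behrens, F. Krzakala, and L. Zdeborov\'a. Quenches in the Sherrington--Kirkpatrick model. arXiv:2405.04267, 2024.

\bibitem{FHKM} M. Fornasier, H. Huang, J. Klemenc, and G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.

\bibitem{FKR} M. Fornasier, T. Klock, and K. Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.}, 34:2973--3004, 2024.

\bibitem{HMRW} B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.

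\bibitem{KGV} S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi. Optimization by simulated annealing. \emph{Science}, 220:671--680, 1983.

\bibitem{KM} A. V. Kolesnikov and E. Milman. The KLS isoperimetric conjecture for generalized Orlicz balls. arXiv:1610.06336, 2016.

\bibitem{LL} E. H. Lieb and M. Loss. \emph{Analysis}. Second edition, American Mathematical Society, 2001.

\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4:359--412, 1993.

\bibitem{LTZ} J. Lu, E. Tadmor, and A. Zenginoglu. Swarm-based gradient descent method for non-convex optimization. arXiv:2211.17157, 2022.

\bibitem{Oz} G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, and S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.

\bibitem{RW} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 185:564--603, 2001.

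\bibitem{Sk} J. Skilling. Nested sampling for general Bayesian computation. \emph{Bayesian Anal.}, 1:833--859, 2006.

\bibitem{TZ} E. Tadmor and A. Zenginoglu. Swarm-based optimization with random descent. arXiv:2307.12441, 2023.

\bibitem{VW} S. S. Vempala and A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.

\bibitem{Wu} L. Wu. Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann. Probab.}, 34:1960--1989, 2006.

\bibitem{ZS} Z. B. Zabinsky and R. L. Smith. Pure adaptive search in global optimization. \emph{Math. Programming}, 53:323--338, 1992.

\end{thebibliography}
\end{document}
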